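# Projection and contraction methods can fail to converge strongly in periodic out-of-focus deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variational inequality of image deblurring in $L^2$, with the constraint $x\ge0$ or $0\le x\le1$. The blur is the out-of-focus blur or, more generally, a smooth positive radial profile cut off at a circle. We consider the projected Landweber, extragradient, Tseng and inertial projection and contraction methods, with constant parameters in their usual ranges, and FISTA. Suppose that the boundary condition is periodic and that the diameter of the blur is not a Liouville number. For each method and each constant starting image, we construct an image for which the iterates, computed from exact data, have no strongly convergent subsequence. For the uniform disc of almost every diameter, this image is the unique solution and is continuous almost everywhere. In contrast, under the zero boundary condition, with the whole blurred image observed and the constraint $0\le x\le1$, the first four methods converge strongly from exact data for every image.

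**Keywords:** Variational inequality problem; Projection and contraction method; Projected Landweber method; Strong convergence; Image restoration

**Mathematics Subject Classification:** 47J25, 65J20, 65K15, 94A08.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$, and let $A:H\to H$. The *variational inequality problem* (VIP) asks for $z\in C$ such that
$$\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
In image restoration, $H=L^2((0,1)^2)$ and $Ax=B^*(Bx-b)$, where $B$ is a blur and $b$ is the observed image. The feasible set is
$$C_+:=\{x:x\ge0\}\quad\text{or}\quad C_{[0,1]}:=\{x:0\le x\le1\}.$$

The simplest method for this problem is the *projected Landweber method*
$$x_{n+1}=P_C(x_n-\lambda Ax_n).\tag{1.2}$$
The *extragradient method* [18] and *Tseng's method* [21] first compute $y_n=P_C(x_n-\lambda Ax_n)$ and then take, respectively,
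$$x_{n+1}=P_C(x_n-\lambda Ay_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\tag{1.3}$$
*FISTA* [5] starts from $x_0=x_1$ and $t_1=0$, defines $t_{n+1}>0$ by $t_{n+1}^2-t_{n+1}=t_n^2$, and takes
$$w_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda Aw_n).\tag{1.4}$$
Building on He [15], Jolaoso, Sunthrayuth, Cholamjiak and Cho [17] proposed the following scheme, which we state without its stopping test.

**Algorithm 1.** [The inertial projection and contraction method]

**Step 1:** Compute $u_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=P_C(u_n-\lambda_nAu_n)$.

**Step 2:** If $u_n=y_n$, put $x_{n+1}=u_n$. Otherwise put $x_{n+1}=u_n-\gamma\eta_nd_n$, where
$$d_n=u_n-y_n-\lambda_n(Au_n-Ay_n),\qquad\eta_n=(1-\mu)\frac{\|u_n-y_n\|^2}{\|d_n\|^2}.$$

**Step 3:** Put $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|u_n-y_n\|/\|Au_n-Ay_n\|\}$, or $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

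They proved weak convergence of Algorithm 1 and added a viscosity step to obtain strong convergence. They then tested both algorithms on deblurring, measuring the error in norm. This raises the question whether deblurring needs the viscosity step at all.

For (1.2), the question goes back to Eicke [12], who proved weak convergence. The method is widely used for constrained deconvolution [6, 20], but the survey [10] records strong convergence only under restrictive conditions or for modified iterations. Strong convergence is known for some other constraints, such as $\ell_1$-balls [11] and, for FISTA, affine sets [2]. For general convex problems it fails, by the examples of Genel and Lindenstrauss [13], Baillon [1] and Hundal [16]. Recent examples concern FISTA [4], Cesàro means [3] and the Douglas–Rachford method [9]. In each of these examples the set or the operator is built for the purpose. Borwein, Sims and Tam [7] accordingly sought conditions for norm convergence in realistic problems.

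In this paper, we show that the failure occurs with a textbook constraint and a textbook operator. Only the image is constructed. Let
$$k(s)=\phi(|s|^2)\ \text{ for }|s|\le D/2,\qquad k(s)=0\ \text{ otherwise},\qquad\int_{\mathbb R^2}k=1,\tag{1.5}$$
where $\phi$ is smooth and positive on $[0,D^2/4]$. A constant $\phi$ gives the out-of-focus blur, and an exponential gives a Gaussian truncated to a disc. We compare two standard boundary conditions [14]:

- $B_{\rm per}x$ is the convolution of $k$ with the periodic extension of $x$. This is the model diagonalized by Fourier series.
- $B_0x\in L^2(\mathbb R^2)$ is the convolution of $k$ with the extension of $x$ by zero.

Our main result, Theorem 3.7, states that each method above fails to converge strongly for $B_{\rm per}$ and a suitable image, provided that $D$ is not a Liouville number. The parameters are specified in Sect. 3, and the starting points may be any constant images. Theorem 3.8 shows that the boundary condition matters: for $B_0$, $C_{[0,1]}$ and exact data, the methods (1.2), (1.3) and Algorithm 1 converge strongly for every image.

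As in [1, 13, 16], the error is made to turn slowly through an orthonormal sequence. The new task is to produce this rotation with a prescribed convolution and pointwise constraints. We do so with plane waves whose frequencies lie near the zeros of $\hat k$, and with small dark specks that the iteration resolves one family at a time.

Sect. 2 collects the tools, Sect. 3 contains the two theorems, and Sect. 4 gives the consequences for image restoration.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\mathbb T=\mathbb R/\mathbb Z$, and $|t|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. We put $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$, $\mathbf c(t)=\cos2\pi t$ and $\hat k(\xi)=\int k(s)\mathbf e(-\xi\cdot s)\,ds$. The operator $B_{\rm per}$ multiplies the Fourier coefficient at $\xi\in\mathbb Z^2$ by $\hat k(\xi)$. Both $B_{\rm per}$ and $B_0$ have norm at most $1$. The letters $K$ and $c$ denote positive constants that may change from line to line.

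**Lemma 2.1.** *Let $k$ be as in (1.5), and put $\Delta(\xi):=\big|D|\xi|-\tfrac14\big|_{\mathbb T}$. For $|\xi|\ge1$,*
$$c|\xi|^{-3/2}\big(\Delta(\xi)-K|\xi|^{-1}\big)\le|\hat k(\xi)|\le K|\xi|^{-3/2}\big(\Delta(\xi)+|\xi|^{-1}\big).$$

*Proof.* We have $\hat k(\xi)=2\pi\int_0^{D/2}\phi(t^2)J_0(2\pi|\xi|t)\,t\,dt$. Integrate by parts twice, using $(t^mJ_m)'=t^mJ_{m-1}$ and $|J_2(t)|\le Kt^{-1/2}$. This gives
$$\hat k(\xi)=\frac{D\,\phi(D^2/4)}{2|\xi|}J_1(\pi D|\xi|)+O(|\xi|^{-5/2}).$$
It remains to use $J_1(t)=\sqrt{2/(\pi t)}\,\big(\sin(t-\pi/4)+O(1/t)\big)$; see [22]. □

A real number $D$ is *not a Liouville number* if it is rational, or if $|qD|_{\mathbb T}\ge cq^{-a}$ for some $a,c>0$ and all integers $q\ge1$.

**Lemma 2.2.** *If $D$ is not a Liouville number, there is $\alpha>0$ such that, for every large real $N$, some integer $[N]_D$ satisfies*
$$\big|[N]_D-N\big|\le\sqrt N,\qquad\big|D[N]_D\big|_{\mathbb T}\le N^{-\alpha}.$$

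*Proof.* If $D$ is rational, take a multiple of its denominator. Otherwise, Dirichlet's theorem gives $1\le q\le N^\alpha$ with $cN^{-a\alpha}\le|qD|_{\mathbb T}\le N^{-\alpha}$. One of the integers $\lceil N\rceil+tq$, with $0\le t\le N^{a\alpha}/c$, then satisfies the second inequality. Choose $\alpha<1/(2a+2)$. □

**Lemma 2.3.** [19] *Suppose that the measurable set $\Sigma\subset\mathbb R^2$ meets every square of some fixed size in measure at least $c>0$. For every bounded set $\Omega$ there is $K$ such that $\|g\|\le K\|\hat g\|_{L^2(\Sigma)}$ for all $g\in L^2(\mathbb R^2)$ supported in $\Omega$.*

We also use Fejér means of degree $N$ in each variable on $\mathbb T^d$. The mean of a probability measure is a nonnegative trigonometric polynomial with integral $1$. The mean of a $1$-Lipschitz function differs from it uniformly by at most $K_dN^{-1/2}$.

## 3 Main results

We use the following conditions.

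**Condition 1:** The kernel $k$ has the form (1.5).

**Condition 2:** The diameter $D$ is not a Liouville number.

**Condition 3:** $D$ is irrational, and $|\hat k(\xi)|\ge c(1+|\xi|)^{-a}$ on $\mathbb Z^2$ for some $a,c>0$.

The methods under study are:

- **(M1)** the method (1.2), with $0<\lambda<2$ and $x_1\in C$;
- **(M2)** either method in (1.3), with $0<\lambda<1$;
- **(M3)** Algorithm 1, with $0<\lambda_1\le\mu<1$, $0<\gamma<2$ and $\theta_n\equiv\theta\in[0,1)$, where $\theta(1+\theta)<\beta(1-\theta)^2$ and $\beta:=(2-\gamma)/\gamma$;
- **(M4)** the method (1.4), with $0<\lambda\le1$ and $x_1\in C$.

**Remark 3.1.** (1) Condition 2 holds for every rational $D$ and for almost every $D$.

(2) For the uniform disc, Condition 3 holds for almost every $D$. Indeed, $\hat k(\xi)=2J_1(\pi D|\xi|)/(\pi D|\xi|)$. The zeros of $J_1$ are simple, and its asymptotics give $|J_1(t)|\ge ct^{-1/2}\operatorname{dist}(t,J_1^{-1}(0))$ away from $t=0$. In a compact subinterval of $(0,\infty)$, the $D$ for which $\pi D|\xi|$ is within $|\xi|^{-3}$ of a zero have measure $O(|\xi|^{-3})$. Apply the Borel–Cantelli lemma, and discard the countably many $D$ for which $\hat k$ vanishes at a lattice point.

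(3) Since $A$ is $1$-Lipschitz, the stepsize in (M3) is constant. The range of $\theta$ includes every constant inertial parameter allowed in [17, Theorem 3.8].

From now on the data are exact: $b=Bz$ with $z\in C_{[0,1]}$. We put $f(x):=\frac12\|Bx-b\|^2$, so that $A=\nabla f$. Constants may depend on $k$, the method and the starting points, but not on $z$.

### 3.1 The energy estimate

We need the usual Fejér-type estimates for comparison points that are not solutions.

**Lemma 3.2.** *For each of (M1)–(M4), there are $h_n\in H$, $\kappa_n\ge0$ and $0=S_1<S_2<\cdots$ such that $\mathcal E_n(p):=\|h_n-p\|^2+\kappa_n$ satisfies*
$$\mathcal E_{n+1}(p)\le\mathcal E_n(p)-cr_n+K(S_{n+1}-S_n)f(p),\quad\forall p\in C.\tag{3.1}$$
*For (M1)–(M3), $S_n=n-1$ and*
$$r_n=\|h_n-x_n\|^2+\|h_n-y_n\|^2+\kappa_n+f(y_n),$$
*where $y_n:=x_n$ in (M1). For (M4), $S_n=t_n^2$ and $r_n=0$.*

*Moreover, $\|h_n\|\le K$. For $n\ge2$, the mean $\bar h_n:=S_n^{-1}\sum_{l=2}^n(S_l-S_{l-1})h_l$ satisfies*
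$$\|\bar h_n-\bar y_n\|^2+f(\bar y_n)\le K/S_n\quad\text{for some }\bar y_n\in C.\tag{3.2}$$
*For (M4), $\bar h_n=x_n$.*

*Proof.* For (M1) and (M2), take $h_n=x_n$ and $\kappa_n=0$. For (M1), nonexpansiveness of $P_C$ gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda(2-\lambda)f(x_n)+4\lambda\sqrt{f(x_n)f(p)},$$
and Young's inequality gives (3.1). For (M2), the classical computations [18, 21] give, for every $p\in C$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\lambda^2)\|x_n-y_n\|^2-2\lambda\langle Ay_n,y_n-p\rangle.$$
By convexity, the last inner product is at least $f(y_n)-f(p)$.

For (M3), we follow [17, Lemmas 3.4 and 3.6]. Write $\lambda=\lambda_1$, so that $d_n=(I-\lambda B^*B)(u_n-y_n)$. If $u_n\ne y_n$, then $1-\mu\le\eta_n\le(1-\mu)^{-1}$, and
$$\langle d_n,u_n-y_n\rangle\ge\eta_n\|d_n\|^2,\qquad\langle d_n,y_n-p\rangle\ge\lambda\big(f(y_n)-f(p)\big).$$
Hence $\|u_n-y_n\|\le K\|x_{n+1}-u_n\|$ and
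$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-\beta\|x_{n+1}-u_n\|^2-cf(y_n)+Kf(p).$$
Both inequalities also hold if $u_n=y_n$, since then $f(y_n)=0$. Put
$$\ell_n=\|x_n-x_{n-1}\|^2,\quad\zeta=\theta(1+\theta)+\beta\theta(1-\theta),\quad\zeta'=\beta(1-\theta)^2-\theta(1+\theta)>0.$$
Expand $\|u_n-p\|^2$ and use $\|x_{n+1}-u_n\|^2\ge(1-\theta)(\ell_{n+1}-\theta\ell_n)$. Then $\Gamma_n:=\|x_n-p\|^2-\theta\|x_{n-1}-p\|^2+\zeta\ell_n$ satisfies
$$\Gamma_{n+1}\le\Gamma_n-\zeta'\ell_{n+1}-cf(y_n)+Kf(p).$$
With $h_n=(x_n-\theta x_{n-1})/(1-\theta)$, we have
$$\Gamma_n=(1-\theta)\|h_n-p\|^2+\frac{\theta(\zeta'+\theta)}{1-\theta}\,\ell_n.$$
Take $\mathcal E_n(p)=(\Gamma_n+\zeta'\ell_n/2)/(1-\theta)$. Since $r_n\le K(\ell_n+\ell_{n+1})+f(y_n)$, we obtain (3.1).

For (M4), take $h_n=x_{n-1}+t_n(x_n-x_{n-1})$ and $\kappa_n=2\lambda t_n^2f(x_n)$. As in [5], apply
$$2\lambda f(x_{n+1})+\|x_{n+1}-q\|^2\le2\lambda f(q)+\|w_n-q\|^2,\quad\forall q\in C,$$
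to $q=(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}p$, and multiply by $t_{n+1}^2$. Convexity of $f$ gives (3.1). The identity $t_{n+1}^2x_{n+1}=t_n^2x_n+t_{n+1}h_{n+1}$ gives $\bar h_n=x_n$.

Finally, (3.1) with $p=z$ bounds $\|h_n\|$, $\kappa_n$ and $\sum r_n$. So (3.2) holds with $\bar y_n=x_n$ for (M4), and with the mean of $y_2,\dots,y_n$ otherwise. □

### 3.2 The failure of strong convergence

In this subsection, $B=B_{\rm per}$, $H=L^2(\mathbb T^2)$, and Conditions 1 and 2 hold.

Fix a large integer $i_0$. No constant depends on it. A *step* is a pair $\iota=(i,j)$ of integers with $i\ge i_0$ and $0\le j<i^2$. Steps are ordered lexicographically, and $\iota^\pm$ denote the neighbours of $\iota$. Put $\delta_i=\pi/(2i^2)$. We write $t\lesssim t'$ if $t\le Ki^Kt'$. The symbol $o(1)$ refers to $i\to\infty$ and is uniform in the other indices.

Let $E(t)=\exp(t^4)$. For $l\in\frac12\mathbb Z$ with $l\ge i_0$, define
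$$V_l=\lfloor E(l)\rfloor,\qquad U_l=[2DV_l^2]_D,\qquad\xi_l=(U_l,V_l),$$
and put
$$Y_i=[E(i-44)]_D,\qquad X_\iota=\big[E(i+17+j/i^2)^2\big]_D,\qquad\tau_\iota=X_\iota^{-3/2}.$$
Abbreviate $E=E(i)$ and $\Lambda=\exp(4i^3)$. Then $E(i+t)=E\Lambda^{t+o(1)}$ for bounded $t$. Every positive power of $\Lambda$ eventually exceeds every power of $i$, and every positive power of $E$ eventually exceeds every power of $\Lambda$. In particular,
$$X_{\iota^+}\ge e^iX_\iota,\qquad E^{-3}\Lambda^{-54+o(1)}\le\tau_\iota\le E^{-3}\Lambda^{-51+o(1)}.\tag{3.3}$$
Let $I_i=\{i,i+\frac12,\dots,i+\frac{25}2\}$, a set of 26 indices. The next lemma locates frequencies near a multiple of $\xi_l$ relative to the zeros of $\hat k$.

**Lemma 3.3.** *Let $\xi=m\xi_l+(U,V)$, where $l\in I_i$, $1\le m\le i^{36}$ is an integer, $|V|\le\Lambda^{-1/4}V_l$ and $|U|\lesssim1+V^2$. Then*
$$D|\xi|\equiv DU+\frac m4+\Big(\frac12+o(1)\Big)\frac V{V_l}+O(\Lambda^{-100})\pmod1.$$

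*Proof.* Write $\xi=(\xi',\xi'')$. Then $\xi'=2DmV_l^2(1+\epsilon)$ with $|\epsilon|\lesssim V_l^{-1}+V^2/V_l^2$, and
$$\Big||\xi|-\xi'-\frac{\xi''^2}{2\xi'}\Big|\le\frac{\xi''^4}{\xi'^3}\lesssim V_l^{-2}.$$
Lemma 2.2 gives $D\xi'\equiv DU+O(\Lambda^{-100})$. Also,
$$\frac{D\xi''^2}{2\xi'}=\frac m4\Big(1+\frac V{mV_l}\Big)^2(1+\epsilon)^{-1}.$$
Expand this expression. Terms that are $\lesssim V^2/V_l^2$ are $o(|V|/V_l)$, and terms that are $\lesssim V_l^{-1}$ are $O(\Lambda^{-100})$. □

**The path of the error.** The functions $F_i(s)=\mathbf c(\xi_i\cdot s)+\mathbf c(\xi_{i+1/2}\cdot s)$ are orthonormal. Put
$$a_\iota=\cos(j\delta_i)F_i+\sin(j\delta_i)F_{i+1},\qquad a'_\iota=-\sin(j\delta_i)F_i+\cos(j\delta_i)F_{i+1}.$$
The $a_\iota$ are unit vectors, and $a_\iota\rightharpoonup0$.

Let $\chi_i(t)=1-(\cos\pi t)^{2i^{28}}$, a trigonometric polynomial of degree $i^{28}$, and let $\bar\chi_i$ be its mean. Then
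$$0\le\chi_i(t)\le\min\{1,\pi^2i^{28}|t|_{\mathbb T}^2\},\qquad1-\bar\chi_i\le Ki^{-14},\qquad\|1-\chi_i\|\le Ki^{-7}.\tag{3.4}$$
Define the Riesz-type products
$$R_i(s)=\prod_{i_0\le r\le i-12}\chi_r(Y_rs_2),\qquad G_\iota(s)=\prod_{\iota'=(i',j')>\iota}\frac{\chi_{i'}(X_{\iota'}s_1)}{\bar\chi_{i'}},$$
and put
$$v_\iota=\tfrac1{10}R_iG_\iota a_\iota.$$
The infinite product converges pointwise and boundedly. The frequencies of $R_i$ have the form $(0,g)$, where
$$g=\sum_{i_0\le r\le i-12}g_rY_r,\qquad|g_r|\le r^{28},\qquad|g|\le E\Lambda^{-56+o(1)}.\tag{3.5}$$

**Lemma 3.4.** *We have $|v_\iota|\le\frac3{10}$ and $\|v_\iota-\frac1{10}a_\iota\|\le K/i_0$. Moreover,*
$$\big\|v_{\iota^+}-v_\iota-\tfrac1{10}\delta_iR_ia'_\iota\big\|\le K\delta_i^2,\qquad\|Bv_\iota\|\le Ke^{-i}\tau_\iota.$$

*Proof.* By (3.4), $0\le G_\iota\le1+K/i_0$, and
$$\|G_\iota-1\|\le Ki^{-4},\qquad\|R_i-1\|\le K/i_0,\qquad\|R_{i+1}-R_i\|\le Ki^{-7}.$$
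Since $|a_\iota|\le2\sqrt2$ and $\|a_{\iota^+}-a_\iota-\delta_ia'_\iota\|\le\delta_i^2$, the first three claims follow.

Up to sign, each frequency of $R_ia_\iota$ is $\xi=\xi_l+(0,g)$, with $i\le l\le i+\frac32$. Lemma 3.3 and (3.5) give $\Delta(\xi)\le\Lambda^{-56+o(1)}$. By Lemma 2.1 and (3.3),
$$|\hat k(\xi)|\le E^{-3}\Lambda^{-56+o(1)}\le e^{-i}\tau_\iota.$$
By the growth of the $X_{\iota'}$, every frequency of $R_ia_\iota(G_\iota-1)$ has length at least $X_{\iota^+}/2$. At such frequencies, $|\hat k|\le Ke^{-i}\tau_\iota$. Parseval's identity gives the last claim. □

**The image.** Define the homomorphism $\Phi_\iota:\mathbb T^2\to\mathbb T^d$ by
$$\Phi_\iota(s)=\big((\xi_l\cdot s)_{l\in I_i},\ X_\iota s_1,\ Y_is_2,\ s_1\big).$$
The last coordinate is included only when Condition 3 holds, so $d$ is 28 or 29. We call the first 26 coordinates the *wave coordinates*.

Choose $\vartheta_i,\dots,\vartheta_{i+12}\in\mathbb T$ with
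$$\mathbf c(\vartheta_i)=-\sin(j\delta_i),\qquad\mathbf c(\vartheta_{i+1})=\cos(j\delta_i),\qquad\mathbf c(\vartheta_r)=0\quad(r\ge i+2).$$
Let $\omega$ have density $\pi\mathbf c(\omega)$ on $[-\frac14,\frac14]$, and let $\sigma$ be an independent fair sign. Let $\nu_\iota$ be the law of the point of $\mathbb T^d$ whose wave coordinates $r$ and $r+\frac12$ are $\omega+\sigma\vartheta_r$ and $\omega-\sigma\vartheta_r$, and whose other coordinates vanish. This measure has two properties.

**(P1)** Regard $F_r$, for $i\le r\le i+12$, as a function of the wave coordinates. On $\operatorname{supp}\nu_\iota$ it equals $2\mathbf c(\vartheta_r)\mathbf c(\omega)$, with $\mathbf c(\omega)\ge0$.

**(P2)** Suppose that $m\in\mathbb Z^d$ has exactly one nonzero wave entry $m_l$. Then
$$\hat\nu_\iota(m)=\pi\,\mathbf c(m_l\vartheta_{\lfloor l\rfloor})\int_{-1/4}^{1/4}\mathbf c(\omega)\mathbf c(m_l\omega)\,d\omega.$$
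This equals $\frac\pi4\mathbf c(\vartheta_{\lfloor l\rfloor})$ if $|m_l|=1$, and it vanishes for all other odd $m_l$.

Using the maximum metric on $\mathbb T^d$, put
$$Z_\iota=\{s:\operatorname{dist}(\Phi_\iota(s),\operatorname{supp}\nu_\iota)\le i^{-16}\}.$$
The support consists of two line segments, so $Z_\iota$ is a finite union of polygons. Since $|X_\iota s_1|_{\mathbb T}\le i^{-16}$ on $Z_\iota$, its measure is at most $2i^{-16}$. With the convention $\inf\emptyset=\infty$, define
$$z^0=\tfrac12-\tfrac1{10}F_{i_0},\qquad z(s)=\min\big\{z^0(s),\ \inf\{\delta_i:s\in Z_{(i,j)}\text{ for some }j\}\big\}.\tag{3.6}$$
Then $\frac3{10}\le z^0\le\frac7{10}$, $0\le z\le z^0$ and $\|z-z^0\|\le K/i_0$.

**Lemma 3.5.** *For every step $\iota$, the point $p_\iota:=z+v_\iota$ belongs to $C_{[0,1]}$.*

*Proof.* Since $0\le z^0+v_\iota\le1$, it suffices to show that $v_\iota\ge-\delta_{i'}$ on $Z_{\iota'}$ for every step $\iota'=(i',j')$.

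If $\iota'>\iota$, then $G_\iota$ contains the factor $\chi_{i'}(X_{\iota'}s_1)$. If $i'\le i-12$, then $R_i$ contains the factor $\chi_{i'}(Y_{i'}s_2)$. In either case, (3.4) gives $|v_\iota|\le K(i')^{-4}\le\delta_{i'}$ on $Z_{\iota'}$.

Otherwise, $\iota'\le\iota$ and $i+1\le i'+12$. Then $a_\iota$ is a $K$-Lipschitz function of the wave coordinates of $\Phi_{\iota'}$. By (P1), its value on $\operatorname{supp}\nu_{\iota'}$ is $2\mathbf c(\omega)$ times

- $\sin((j-j')\delta_i)$ if $i'=i$;
- $\cos(j\delta_i)\cos(j'\delta_{i'})$ if $i'=i-1$;
- $0$ if $i'\le i-2$.

These numbers are nonnegative. Hence $v_\iota\ge-K(i')^{-16}\ge-\delta_{i'}$ on $Z_{\iota'}$. □

The next lemma is the key estimate. A nonnegative image whose residual is well below $\tau_\iota$ cannot lag behind the path in the direction $R_ia'_\iota$.

**Lemma 3.6.** *For every $y\in C_+$,*
$$\langle y-z,R_ia'_\iota\rangle\ge-K\delta_i-Ki^K\|B(y-z)\|/\tau_\iota.$$

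*Proof.* Let $Q$ be the Fejér mean of $\nu_\iota$ of degree $N=i^{36}$. Write $m=((m_l),m_X,m_Y,m_0)$, with $m_0=0$ if the last coordinate is absent. Then
$$Q(\Phi_\iota(s))=\sum_{|m|_\infty\le N}c_m\mathbf e(\xi(m)\cdot s),\qquad\xi(m)=\sum_{l\in I_i}m_l\xi_l+(m_XX_\iota+m_0,\ m_YY_i),$$
where $|c_m|\le|\hat\nu_\iota(m)|\le1$.

If $|m|_\infty\le2N$ and $\xi(m)=0$, then $m=0$, because the frequencies lie on separated scales. So composition with $\Phi_\iota$ preserves the integral of every trigonometric polynomial of degree at most $2N$ in each variable.

Let $\Psi$ be the distance to $\operatorname{supp}\nu_\iota$, and let $\Psi_N$ be its Fejér mean. Then
$$\int_{\mathbb T^2}(\Psi Q)\circ\Phi_\iota\le\int_{\mathbb T^d}\Psi_NQ+\frac K{\sqrt N}\le\int_{\mathbb T^d}\Psi Q+\frac K{\sqrt N}=\int\Psi_N\,d\nu_\iota+\frac K{\sqrt N}\le Ki^{-18}.$$
By Markov's inequality, the probability density $Q\circ\Phi_\iota$ gives mass at most $Ki^{-2}$ to the complement of $Z_\iota$. Since $y\ge0$, $0\le R_i\le1$ and $z\le\delta_i$ on $Z_\iota$, we obtain
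$$\langle y-z,\ R_i\cdot(Q\circ\Phi_\iota)\rangle\ge-K\delta_i.\tag{3.7}$$

By (P2), the terms in which $\pm m$ is a unit vector in a wave coordinate add up to $\frac\pi2\frac N{N+1}a'_\iota$. We claim that every other $m$ with $c_m\ne0$, and every $g$ in (3.5), satisfy
$$|\hat k(\xi)|\gtrsim\tau_\iota,\qquad\text{where }\xi:=\xi(m)+(0,g).\tag{3.8}$$
Assume this for the moment. By the Cauchy–Schwarz inequality and $\|R_i\|\le1$, each remaining term contributes $\lesssim\|B(y-z)\|/\tau_\iota$ in absolute value to (3.7). There are at most $(2N+1)^{29}$ terms, and the lemma follows.

To prove (3.8), we may change the sign of $(m,g)$. Note also that if $m_0\ne0$, then $D$ is irrational, and
$$|Dm_0+r/4|_{\mathbb T}\ge\tfrac14|4Dm_0|_{\mathbb T}\gtrsim1,\quad\forall r\in\mathbb Z.\tag{3.9}$$

*Case 1: $m_X>0$.* The first coordinate of $\xi$ is at least $X_\iota/2\ge E^2\Lambda^{33}$. The second has modulus at most $E\Lambda^{13}$. Hence $D|\xi|\equiv Dm_0+O(\Lambda^{-1})$ modulo $1$. It follows that $\Delta(\xi)\gtrsim1$, directly if $m_0=0$ and by (3.9) otherwise. Since $|\xi|\lesssim X_\iota$, Lemma 2.1 gives (3.8).

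*Case 2: $m_X=0$ and some wave entry is nonzero.* Let $l$ be the largest index with $m_l\ne0$, and assume $m_l>0$. Write $\xi=m_l\xi_l+(U,V)$.

If there is another nonzero wave entry, let $l'$ be the next largest index. Then $V_{l'}/2\le|V|\lesssim V_{l'}$ and $|U|\lesssim V_{l'}^2$. Otherwise, $U=m_0$ and $V=m_YY_i+g$. In both situations Lemma 3.3 applies, $DU\equiv Dm_0+O(\Lambda^{-100})$, and $cV_l^2\le|\xi|\lesssim V_l^2$.

If $m_0\ne0$ or $m_l\not\equiv1\pmod4$, then $\Delta(\xi)\gtrsim1$. Thus $|\hat k(\xi)|\gtrsim V_l^{-3}\ge\tau_\iota$.

Now let $m_0=0$ and $m_l\equiv1\pmod4$. There are two possibilities.

- There is a second nonzero wave entry. Then $|V|\ge V_i/2$, and $l\le i+\frac{25}2$.
- There is none. Then (P2) and $c_m\ne0$ force $m_l=1$ and $l\le i+\frac32$. Since $m$ is not a unit vector, $m_Y\ne0$, and so $|V|\ge Y_i/2$.

In both cases, $|V|/V_l\ge\Lambda^{-46}$ and $|V|V_l^{-4}\ge E^{-3}\Lambda^{-50+o(1)}$. Lemma 3.3 gives $\Delta(\xi)\ge|V|/(4V_l)$. By Lemma 2.1 and (3.3),
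$$|\hat k(\xi)|\gtrsim|V|V_l^{-4}\ge\tau_\iota.$$

*Case 3: $m_X$ and all wave entries vanish.* Here $\xi=(m_0,V)$ with $V=m_YY_i+g$. Lemma 2.2 and (3.5) give $|DV|_{\mathbb T}\le\frac1{16}$. Also, either $V=0$ or $|V|\ge Y_{i_0}/2$.

If $\xi=0$, then $\hat k(\xi)=1$. If $m_0\ne0$ and $|V|\le i^{73}$, then Condition 3 gives $|\hat k(\xi)|\gtrsim1$. In the remaining situations, $|\xi|$ is large and $D(|\xi|-|V|)\le\frac1{16}$. Then $\Delta(\xi)\ge\frac18$, and $|\hat k(\xi)|\ge c|\xi|^{-3/2}\ge\tau_\iota$.

This proves (3.8). □

We can now prove the main theorem.

**Theorem 3.7.** *Suppose that Conditions 1 and 2 hold. Let $B=B_{\rm per}$, and let $C$ be $C_+$ or $C_{[0,1]}$. Fix one of (M1)–(M4), its parameters, and starting points that are constant functions with values in $[0,1]$. Then there is $z\in C_{[0,1]}$ such that the iterates for $b=Bz$ satisfy*
$$\liminf_{n\to\infty}\|x_n-q\|\ge\frac1{20},\quad\forall q\in H.\tag{3.10}$$
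*For (M1)–(M3), the Cesàro means of $\{x_n\}$ also satisfy (3.10).*

*If Condition 3 holds as well, then $z$ is the unique solution of the VIP, $x_n\rightharpoonup z$, and $z$ is continuous at every point outside a countable union of line segments.*

*Proof.* We take $z$ from (3.6), with $i_0$ large, and proceed in four parts.

*The initial iterations.* First run the method with the data $b\equiv\frac12$. All iterates are then constant functions, and we claim that $\mathcal E_n(\frac12)\to0$. For (M1)–(M3), this follows from $r_n\to0$. For (M4), (3.2) gives $x_n\to\frac12$, so the projection is eventually inactive. The error then obeys a linear recursion whose matrices converge to a matrix of spectral radius $\sqrt{1-\lambda}<1$. It decays geometrically, and the claim follows.

Fix $n_0$ with $\mathcal E_{n_0}(\frac12)<10^{-4}$. The quantities $h_{n_0}$ and $\kappa_{n_0}$ depend continuously on $b$. As $i_0\to\infty$, both $Bz$ and $p_{(i_0,0)}$ tend to $\frac12$ in norm. Hence, for the data $b=Bz$ and all large $i_0$,
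$$\mathcal E_{n_0}(p_{(i_0,0)})\le2\cdot10^{-4}.\tag{3.11}$$

*The switching times.* Put $T_\iota=e^i\tau_\iota^{-2}$. Let $n$ be the first index with $S_n\ge T_\iota$, so that $S_n\le4T_\iota$. By (3.2) and Lemma 3.6,
$$\langle\bar h_n-z,R_ia'_\iota\rangle\ge-K\delta_i-Ki^Ke^{-i/2}\ge-K\delta_i.$$
In the mean $\bar h_n$, the indices $l$ with $S_l<\delta_iT_\iota$ have total weight at most $\delta_i$. Since $\|h_l\|\le K$, there is an index $n_\iota$ such that
$$\delta_iT_\iota\le S_{n_\iota}\le4T_\iota,\qquad\langle h_{n_\iota}-z,R_ia'_\iota\rangle\ge-K\delta_i.\tag{3.12}$$
By (3.3), the indices $n_\iota$ increase, they exceed $n_0$, and $S_{n_{\iota^-}}/S_{n_\iota}\to0$. For the first step we set $n_{\iota^-}:=n_0$.

*The iterates follow the path.* Define
$$W(n,\iota):=\mathcal E_n(p_\iota)-\|v_\iota\|^2=\mathcal E_n(z)-2\langle h_n-z,v_\iota\rangle.$$
Let $n_{\iota^-}\le n\le n_\iota$. Lemma 3.5 allows us to use (3.1) with $p=p_\iota$. Together with Lemma 3.4, this gives
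$$W(n,\iota)-W(n_{\iota^-},\iota)\le KT_\iota\|Bv_\iota\|^2\le Ke^{-i}\le K\delta_i^2.$$
At the switching time, Lemma 3.4 and (3.12) give
$$W(n_\iota,\iota^+)-W(n_\iota,\iota)=-2\langle h_{n_\iota}-z,v_{\iota^+}-v_\iota\rangle\le K\delta_i^2.$$
The sum of $\delta_i^2$ over all steps is $O(1/i_0)$, and $\|v_\iota\|^2=\frac1{100}+O(1/i_0)$. Therefore (3.11) implies
$$\mathcal E_n(p_\iota)\le2\cdot10^{-4}+K/i_0.$$
For large $i_0$, we conclude that
$$\big\|h_n-z-\tfrac1{10}a_\iota\big\|\le\tfrac3{100},\qquad n_{\iota^-}\le n\le n_\iota.\tag{3.13}$$

*Conclusion.* For $n$ as in (3.13), the indices that precede the interval of $\iota^-$ have total weight $o(1)$ in $\bar h_n$. Also, $\|a_\iota-a_{\iota^-}\|\to0$. So $\bar h_n$ satisfies (3.13) with $\frac3{100}+o(1)$ on the right.

Since $\|a_\iota\|=1$ and $a_\iota\rightharpoonup0$, we have $\liminf\|z+\frac1{10}a_\iota-q\|\ge\frac1{10}$ for every $q$. Hence both $\{h_n\}$ and $\{\bar h_n\}$ satisfy (3.10). For (M4), $x_n=\bar h_n$. For (M1)–(M3), $x_n-h_n\to0$, which gives the claim for the iterates and for their Cesàro means.

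Under Condition 3, $B$ is injective, so $z$ is the only solution. The sequence $\{x_n\}$ is bounded and $f(x_n)\to0$, so $x_n\rightharpoonup z$. Moreover, $Z_\iota\subset\{|s_1|_{\mathbb T}\le i^{-16}\}$. The sets $Z_\iota$ are therefore locally finite away from the line $s_1=0$. Thus $z$ is continuous outside this line and the edges of the polygons. □

### 3.3 The strong convergence

Under the zero boundary condition, Lemma 2.3 prevents the error from concentrating near the zeros of $\hat k$. This lets us compare the iterates with a reflected copy of their error, as Bruck [8] did for even functions.

**Theorem 3.8.** *Suppose that Condition 1 holds. Let $B=B_0$, $C=C_{[0,1]}$ and $b=Bz$, where $z\in C$ is arbitrary. Then every sequence generated by (M1), (M2) or (M3) converges strongly to $z$.*

*Proof.* For large $\xi_*$, the set $\Sigma=\{\xi:|\xi|\ge\xi_*,\ \Delta(\xi)\ge\frac14\}$ satisfies the hypothesis of Lemma 2.3, and $|\hat k(\xi)|\ge c|\xi|^{-3/2}$ on $\Sigma$. In particular, $B$ is injective. Let $\psi_\epsilon$ be a standard smooth even mollifier of radius $\epsilon\le1$. Applying Lemma 2.3 to $\psi_\epsilon*x$, we get
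$$\|\psi_\epsilon*x\|\le K\epsilon^{-3/2}\|Bx\|,\quad\forall x\in H.\tag{3.14}$$

Put $e_n=y_n-z$, so that $|e_n|\le1$. By (3.1), $\mathcal E_n(z)$ decreases to a limit $\mathcal E_\infty$, and $\sum r_n<\infty$. Hence $e_n\rightharpoonup0$, $\|e_n\|^2\to\mathcal E_\infty$ and $x_n-y_n\to0$. It suffices to show that $\mathcal E_\infty=0$.

Restrict $n$ to a subsequence along which $nf(y_n)\to0$. Choose reciprocals of integers $\varrho_n$ with
$$n\varrho_n^3\to0,\qquad f(y_n)/\varrho_n^3\to0.$$
Divide the unit square into squares of side $\varrho_n$. Let $\Pi_n$ be the orthogonal projection onto the functions that are affine on each square. Every such function $w$, extended by zero, satisfies $\|w-\psi_{t\varrho_n}*w\|\le K\sqrt t\,\|w\|$ for $0<t<1$. By duality,
$$\|\Pi_ne_n\|\le\|\psi_{t\varrho_n}*e_n\|+K\sqrt t.$$
So (3.14) implies $\Pi_ne_n\to0$.

Fix $\delta>0$, and let $M=\{\delta\le z\le1-\delta\}$. Call a square $Q$ *good* if $|Q\cap M|\ge|Q|/2$. The averages of $1_M$ over the squares converge to $1_M$ in $L^1$. So the union of the good squares differs from $M$ by a set whose measure tends to zero. On a good square, every affine $w$ satisfies
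$$|Q|^{1/2}\sup_Q|w|\le K\|w\|_{L^2(Q\cap M)}.$$
Let $w_Q$ be the best affine approximation to $e_n$ in $L^2(Q\cap M)$. It follows that $|w_Q|\le K$ on $Q$, and
$$\|w_Q\|_{L^2(Q\cap M)}\le K\big(\|\Pi_ne_n\|_{L^2(Q)}+|Q\setminus M|^{1/2}\big).$$
Therefore $g_n:=\sum_{Q\text{ good}}(e_n-w_Q)1_{Q\cap M}$ satisfies
$$|g_n|\le K1_M,\qquad\Pi_ng_n=0,\qquad\|g_n-e_n1_M\|\to0.$$

By Lemma 2.1, convolution with $k$ maps $L^2(\mathbb R^2)$ boundedly into the Sobolev space of order $3/2$. The standard estimate for piecewise affine approximation gives $\|(I-\Pi_n)B^*\|\le K\varrho_n^{3/2}$. Consequently $n\|Bg_n\|^2\to0$.

For a small $t>0$ independent of $n$, the point $p=z-tg_n$ lies in $C$. Sum (3.1) for this $p$ from a fixed index $m$ to $n-1$. We obtain
$$2t\langle h_n-h_m,g_n\rangle\le\mathcal E_m(z)-\mathcal E_\infty+o(1).$$
Since $g_n\rightharpoonup0$, the inner product equals $\int_Me_n^2+o(1)$. Letting $n\to\infty$ and then $m\to\infty$ gives $\int_Me_n^2\to0$.

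On the set where $z\in\{0,1\}$, we have $e_n^2\le(1-2z)e_n$, and the integral of the right side tends to zero by weak convergence. The rest of the complement of $M$ has measure tending to zero with $\delta$. Hence $\mathcal E_\infty=0$. □

## 4 Applications to the image restoration problem

In [17], the quality of a restoration $x$ is measured by the signal to noise ratio
$$SNR(x)=20\log_{10}\frac{\|z\|}{\|x-z\|}.$$
For noisy data $b^\varepsilon$ with $\|b^\varepsilon-Bz\|\le\varepsilon$, a *stopping rule* selects a finite index $n(\varepsilon,b^\varepsilon)$. It is *regularizing at $z$* if the selected iterates converge strongly to $z$ as $\varepsilon\to0$, for every choice of such data.

**Corollary 4.1.** *Consider the uniform out-of-focus blur with the periodic boundary condition, and either feasible set. For almost every diameter, the following hold.*

*(1) For each of (M1)–(M4), with constant starting points in $[0,1]$, there is an almost everywhere continuous image such that, with exact data,*
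$$\limsup_{n\to\infty}SNR(x_n)<21.$$

*(2) For the projected Landweber method started at $0$, with any fixed $\lambda\in(0,2)$, there is an almost everywhere continuous image at which no stopping rule is regularizing.*

*Proof.* By Remark 3.1, Conditions 1–3 hold for almost every diameter. The image (3.6) satisfies $\|z\|\le\|z^0\|<0.51$, so (3.10) gives (1).

For (M1), the error $\|x_n-z\|$ is nonincreasing, and hence it is at least $1/20$ for every $n$. Exact data are admissible at every noise level, which gives (2). □

**Remark 4.2.** (1) The mapping $A$ is affine, monotone and Lipschitz continuous. So the viscosity algorithm of [17] converges strongly on the same problems, by [17, Theorem 3.9]. Its viscosity step cannot be dropped, even when the VIP is a deblurring problem.

(2) The results concern the continuous model, since weak and strong convergence coincide for a fixed number of pixels. The image in Theorem 3.7 depends on the method and has infinitely many specks.

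(3) The construction uses the circles on which $\hat k$ vanishes. It does not cover the untruncated Gaussian, or a Gaussian truncated to a square as in the experiments of [17]. Theorem 3.8 makes no claim about FISTA or about the constraint $C_+$.
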